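\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Prob}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Dcor}{\mathrm{Dcor}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}

\title{Retaining the Signal Subgraph: A Short Proof for Iterative Vertex Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a label depends on only a few vertices of a graph, one would like to find those vertices before classifying. Shen, Wang, Badea, Priebe and Vogelstein do so by repeatedly deleting the vertices whose adjacency rows have the smallest distance correlation with the label. Their main theorem says that all signal vertices survive with high probability, and it is deduced from a general theorem on distance correlation screening. We give a short, self-contained proof in which no population distance correlation appears. The score of a vertex is a quadratic form in the labels. The binomial series bounds this form from below at a signal vertex, diagonalization bounds it from above at any other vertex, and Hoeffding's inequality finishes both cases. The constants are explicit, and all iterations are covered at once. Brief additions treat growing dense graphs, bounded real labels, and the error of the subsequent classifier.

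\medskip
\noindent\emph{Keywords:} vertex screening, distance correlation, quadratic forms
\end{abstract}

\section{Introduction}
Many studies observe one graph and one label per subject, with all graphs on the same vertices. Brain networks paired with a phenotype are a typical example. If the label is related to only a few vertices, finding them makes the data easier both to interpret and to classify.

Screening approaches such problems by ranking features according to their association with the label. Fan and Lv \cite{FanLv} ranked by Pearson correlation, and Li, Zhong and Zhu \cite{LZZ} by the distance correlation of \cite{SRB}. The usual analysis shows that each sample score is close to its population value. In \cite{LZZ} this means splitting the distance covariance into three terms, bounding each through truncated $U$-statistics, and then passing to a ratio. Bounded variables make the estimates easier and the rates better, as \cite{LZZ} points out. Related bounds are available for categorical labels \cite{Gini} and, through cell frequencies, for categorical features \cite{Zhang24,Zhang26}. These arguments also proceed by comparison with a population score.

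Shen et al.\ \cite{Shen} introduced an iterative screening method for graphs, and deduced its main guarantee \cite[Theorem~1]{Shen} from \cite[Theorem~1]{LZZ}. The cited theorem concerns features and a threshold that are fixed in advance, whereas the iteration chooses both from the data. A full argument on those lines must therefore also control every vertex set that might be visited, together with the scores of the non-signal vertices, whose denominators can be arbitrarily small.

This paper proves the guarantee by comparing the sample scores directly. It needs no $U$-statistics, no truncation, no lower bound on a denominator, and not even the fact that distance correlation characterizes independence. The only probabilistic tools are the union bound and Hoeffding's inequality for independent summands.

The individual devices have precedents. Writing the score as a quadratic form in the labels is standard for centered kernel alignment \cite{CMR}. Positivity through power series goes back at least to Schoenberg \cite{Schoenberg}, and Zhu et al.\ \cite{ZZYS} expanded the square root to show that squared covariances form the leading term of distance covariance in high dimension. We use such an expansion as an exact one-sided inequality. Placing all relevant features above all irrelevant ones is the ranking consistency of \cite{ZLLZ}, and our measure of signal strength resembles the one in \cite{Zhang24}.

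\section{Preliminaries}
\subsection{Setting and Notations}
We work in the model that underlies the theory in \cite{Shen}. The observations $(A_i,Y_i)$, $i=1,\ldots,m$, are independent copies of $(A,Y)$. The label $Y$ equals $y\in\{0,1\}$ with probability $\pi_y>0$. Given $Y=y$, the matrix $A$ is the adjacency matrix of an inhomogeneous Erd\H{o}s--R\'enyi graph $ER(P_y)$ on $V=[n]$: each edge $\{u,v\}$ is present with probability $P_y[u,v]=P_y[v,u]$, independently of the others. For $U\subseteq V$, we write $A(U)$ for the principal submatrix indexed by $U$.

\begin{definition}
The \textbf{signal vertices} are the endpoints of the edges that depend on $Y$:
\[
S=\{u\in V: P_0[u,v]\neq P_1[u,v]\text{ for some }v\},\qquad p=|S|.
\]
Leaving aside the trivial case $S=\varnothing$, the \textbf{signal strength} is
\[
\Delta=\min_{u\in S}\max_{v\in S}\,|\Cov(A[u,v],Y)|.
\]
\end{definition}
Since $\Cov(A[u,v],Y)=\pi_0\pi_1(P_1[u,v]-P_0[u,v])$, we always have $0<\Delta\le 1/4$.

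Let $W\supseteq S$ be the set of vertices that have a neighbor with positive probability, and put $d=|W|\le n$. Rows and columns outside $W$ are almost surely zero. If $\|A\|_F\le M$ almost surely, then
\begin{equation}\label{eq:d}
d\le 2M^2.
\end{equation}
Indeed, all possible edges of class $y$ occur together with positive probability, so each of $P_0$ and $P_1$ has at most $M^2$ nonzero entries.

\subsection{Distance Correlation}
Let $H=I-\one\one^\top/m$ be the centering projection. For a sample $X_1,\ldots,X_m$ in a Euclidean space, put $D_X=(\|X_i-X_j\|)_{i,j}$ and $K_X=-HD_XH$. The sample distance correlation is
\[
\Dcor(\{(X_i,Y_i)\}_{i=1}^m)=\frac{\operatorname{tr}(K_XK_Y)}{\|K_X\|_F\,\|K_Y\|_F},
\]
with $0/0=0$ here and below. In \cite{SRB} the name refers to the square root of this number, which gives the same rankings.

\section{Main Method}
Algorithm~\ref{alg} restates the procedure of \cite{Shen}. It scores a vertex $u$ within a set $U\ni u$ by
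\[
\beta(u,U)=\Dcor(\{(X_i,Y_i)\}_{i=1}^m),\qquad X_i=A_i(U)[u,\cdot].
\]

\begin{algorithm}[ht]
\caption{Iterative vertex screening \cite{Shen}}\label{alg}
\begin{algorithmic}[1]
\Require the sample and a fraction $\delta\in(0,1)$
\State $U_1\gets V$ and $k\gets1$
\While{$|U_k|>1$}
\State $t_k\gets$ the $\delta$ quantile of the scores $\beta(u,U_k)$, $u\in U_k$
\State $U_{k+1}\gets\{u\in U_k:\beta(u,U_k)>t_k\}$ and $k\gets k+1$
\EndWhile
\State \Return a set $\hat S$ among the $U_k$ that maximizes $\Dcor(\{(A_i(U_k),Y_i)\}_{i=1}^m)$
\end{algorithmic}
\end{algorithm}

Our analysis starts by removing a factor common to all the scores. Let $\by=(Y_1,\ldots,Y_m)^\top$. Binary labels satisfy $|Y_i-Y_j|=Y_i+Y_j-2Y_iY_j$, so $K_Y=2H\by\by^\top H$. Hence
\begin{equation}\label{eq:T}
T(u,U):=\tfrac12\|K_Y\|_F\,\beta(u,U)=\by^\top Q\,\by,
\qquad\text{where } Q=K_X/\|K_X\|_F.
\end{equation}
A vertex with strictly larger $T$ has strictly larger $\beta$. The symmetric matrix $Q$ depends only on the rows of $u$, and it satisfies $Q\one=0$ and $\|Q\|_F\le1$. We will show that $T$ is at least a constant times $m$ at the signal vertices, and smaller at all the others.

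\section{Theoretical Properties}
The screening theorem of \cite{Shen} has the following hypotheses:
\begin{itemize}
\item The size $p$ of the signal set is fixed.
\item The output of Algorithm~\ref{alg} has $|\hat S|\ge p$.
\item The graphs follow the model above, with $\|A\|_F\le M$ for a constant $M$.
\end{itemize}
Consider the failure event
\[
\cF=\{|\hat S|\ge p\ \text{ and }\ S\not\subseteq\hat S\},
\]
which under the second hypothesis is simply $\{S\not\subseteq\hat S\}$. Our first result bounds its probability using the model alone, and its second assertion contains Theorem~1 of \cite{Shen}.

\begin{theorem}\label{thm1}
For every $m$, $n$ and $\delta$,
\begin{equation}\label{eq:main}
\PP(\cF)\le 2(p+1)\exp\Big(-\frac{\Delta^2m}{8}\Big)+d\,2^d\,m\exp\Big(-\frac{\Delta^2\sqrt m}{2d}\Big).
\end{equation}
Under the three hypotheses, it follows that for every $0<\gamma<1/2$,
\begin{equation}\label{eq:orig}
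\PP(S\subseteq\hat S)>1-O\big(p\exp(-c_1m^{1-2\gamma})+mp\exp(-c_2m^{\gamma})\big),
\end{equation}
where $c_1=\Delta^2/8$, $c_2=\Delta^2/(4M^2)$, and the implied constant depends only on $M$. Thus $\PP(S\subseteq\hat S)\to1$ as $m\to\infty$.
\end{theorem}

The constants involve neither $n$ nor the edge probabilities outside the signal subgraph, so these may vary with $m$.

The remaining two results are supplements and play no part in the proof of Theorem~\ref{thm1}. Changing one step of that proof improves the rate and lets us drop the Frobenius bound for graphs of moderate size.

\begin{theorem}\label{thm2}
If $d\le\Delta^2\sqrt m/16$, then
\[
\PP(\cF)\le(4p+1)\exp\Big(-\frac{\Delta^2m}{8d}\Big)\le(4p+1)e^{-2\sqrt m}.
\]
The same holds for any label $Y\in[0,1]$ with $A\,|\,Y\sim ER(P_Y)$, where $S$ again consists of the endpoints of the edges that depend on $Y$, and
\[
\Delta=\min_{u\in S}\max_{v\in S}\int_0^1|\Cov(A[u,v],\mathbb I\{Y>t\})|\,dt>0.
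\]
\end{theorem}

For binary labels the two definitions of $\Delta$ agree. Since $d\le n$, a bound of the form \eqref{eq:orig} holds without the Frobenius assumption whenever $\Delta$ is fixed and $n=o(\sqrt m)$. This includes the dense graphs with $n=O(m^{1/4})$ considered in \cite{Shen}.

Finally, let $g(U)$ be the Bayes plug-in classifier built on $A(U)$, let $g^*$ be the Bayes classifier, and let $L$ denote the error probability given the sample.

\begin{theorem}\label{thm3}
Under the three hypotheses, for every $\epsilon>0$,
\[
\PP\big(L(g(\hat S))-L(g^*)\ge\epsilon\big)\le\PP(\cF)+2\exp\Big(-\frac{m\epsilon^2}{2d^6}\Big).
\]
Hence $L(g(\hat S))-L(g^*)\to0$ in probability.
\end{theorem}

Let $E(S)>0$ be the expected number of edges in $A(S)$, and put $c_4=2E(S)^2/d^6$. For every $E\ge E(S)$, the last term is at most $2(E+1)\exp(-mc_4\epsilon^2/(2E+\sqrt{2c_4})^2)$. Taking $\gamma=1/3$ in \eqref{eq:orig} thus gives the bound in Theorem~2 of \cite{Shen}, and we also recover the convergence in their Theorem~3. We do not claim the strict inequalities for the full graph in that theorem. They need further hypotheses: if $W=S$, then $g(\hat S)$ and $g(V)$ coincide whenever $S\subseteq\hat S$. The appendix contains the proofs.

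\section{Conclusion}
Iterative screening retains the signal subgraph because a single informative edge keeps the score of a signal vertex large, whichever non-signal vertices remain. At a non-signal vertex, the denominator of the distance correlation is exactly what gives $\|Q\|_F\le1$, so it never has to be estimated. The argument does not use the rule for choosing the thresholds or the final set, and therefore also applies when the final set is chosen by cross-validation. As in \cite{Shen}, the condition $|\hat S|\ge p$ is assumed and is not derived from the stopping rule.

\clearpage
\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Technical Preliminaries}
\subsection{Standard Facts}
We use three textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. Let $\zeta$ be a random vector with independent mean-zero coordinates, each confined to an interval of length one. For a fixed vector $a\ne0$ and $t>0$,
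\[
\PP(|a^\top\zeta|\ge t)\le2e^{-2t^2/\|a\|^2}
\qquad\text{and}\qquad
\EE\, e^{a^\top\zeta}\le e^{\|a\|^2/8}.
\]
\item \emph{The Schur product theorem.} The entrywise powers $G^{\circ k}$, $k=1,2,\ldots$, of a positive semidefinite matrix $G$ are positive semidefinite.
\item \emph{The binomial series.} For $0\le s\le1$ we have $\sqrt{1-s}=1-\sum_{k\ge1}b_ks^k$, where every $b_k>0$ and $b_1=1/2$.
\end{itemize}

\subsection{Graph Classification}
This notation is needed only for Theorem~\ref{thm3}. Let $\hat\pi_y$ be the fraction of the sample in class $y$, and let $\hat P_y$ be the average adjacency matrix of that class, or zero if the class is empty. For a given set $U$, let $f_y$ and $\hat f_y$ be the mass functions of $ER(P_y(U))$ and $ER(\hat P_y(U))$. The classifier $g(U)$ returns a class $y$ that maximizes $\hat\pi_y\hat f_y(A(U))$.

\section{Theorem Proof}
\subsection{Proof of Theorem~\ref{thm1}}
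We begin with a deterministic inequality.

\begin{lemma}\label{lem}
Let $X_1,\ldots,X_m\in\{0,1\}^d$ and $Q=K_X/\|K_X\|_F$. For every $z\in\mathbb R^m$, with mean $\bar z$,
\[
z^\top Qz\ge\frac1{md}\Big\|\sum_i(z_i-\bar z)X_i\Big\|^2.
\]
\end{lemma}
\begin{proof}
The fraction of coordinates in which $X_i$ and $X_j$ agree is
\[
G_{ij}=\frac{\langle X_i,X_j\rangle+\langle\one-X_i,\one-X_j\rangle}{d}.
\]
So $G$ is positive semidefinite, and $\|X_i-X_j\|=\sqrt d\,\sqrt{1-G_{ij}}$. Put $w=Hz$, whose entries sum to zero. By the binomial series and the Schur product theorem,
\[
z^\top K_Xz=-w^\top D_Xw=\sqrt d\sum_{k\ge1}b_k\,w^\top G^{\circ k}w
\ge\frac{\sqrt d}{2}\,w^\top Gw=\frac1{\sqrt d}\Big\|\sum_iw_iX_i\Big\|^2.
\]
Now use $\|K_X\|_F\le\|D_X\|_F\le m\sqrt d$. If $K_X=0$, the display shows that both sides of the claim vanish.
\end{proof}

The lemma applies to the rows $A_i(U)[u,\cdot]$: deleting and inserting zero coordinates places them in $\{0,1\}^W$ without changing their distances. Put
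\[
\xi_i=Y_i-\pi_1,\qquad \tau=\frac{\Delta^2m}{4d}.
\]

\paragraph{Signal vertices.}
For each $u\in S$, fix $v\in S$ with $|\Cov(A[u,v],Y)|\ge\Delta$. Writing $a_i=A_i[u,v]$, the corresponding sample covariance is
\[
C_u=\frac1m\sum_i(Y_i-\bar Y)a_i=\frac1m\sum_i\xi_ia_i-\bar\xi\,\bar a .
\]
The variables $\xi_ia_i$ and $\xi_i$ lie in $[-\pi_1,1-\pi_1]$, and their means are $\Cov(A[u,v],Y)$ and $0$. Apply Hoeffding's inequality to $\bar\xi$ and to the $p$ averages $\frac1m\sum_i\xi_ia_i$. Except with probability at most $2(p+1)e^{-\Delta^2m/8}$, each is within $\Delta/4$ of its mean, and then $|C_u|\ge\Delta/2$ for all $u\in S$. Every $U\supseteq S$ contains $v$, so keeping only coordinate $v$ in Lemma~\ref{lem} gives
\begin{equation}\label{eq:signal}
T(u,U)\ge \frac{mC_u^2}{d}\ge\tau\qquad\text{for all }u\in S\text{ and all }U\supseteq S.
\end{equation}

\paragraph{Non-signal vertices.}
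Fix $U$ and $u\in U\setminus S$. The row $A[u,\cdot]$ has the same law in both classes, so $Q$ is independent of $\xi$. Condition on $Q$, and let $e_1,\ldots,e_m$ be orthonormal eigenvectors with eigenvalues $\lambda_1,\ldots,\lambda_m$. Since $Q\one=0$ and $\sum_j|\lambda_j|\le\sqrt m\,\|Q\|_F\le\sqrt m$,
\[
T(u,U)=\xi^\top Q\xi=\sum_j\lambda_j(e_j^\top\xi)^2\le\sqrt m\,\max_j\,(e_j^\top\xi)^2 .
\]
Hoeffding's inequality therefore gives $\PP(T(u,U)\ge\tau)\le2me^{-2\tau/\sqrt m}$. Now $T(u,U)$ is zero if $u\notin W$ and equals $T(u,U\cap W)$ otherwise, so at most $d\,2^{d-1}$ pairs $(u,U)$ need to be considered. Thus, except with probability at most $d\,2^dm\,e^{-\Delta^2\sqrt m/(2d)}$,
\begin{equation}\label{eq:noise}
T(u,U)<\tau\qquad\text{for all }U\text{ and all }u\in U\setminus S.
\end{equation}

\paragraph{The iteration.}
Suppose that \eqref{eq:signal} and \eqref{eq:noise} hold and that $S\not\subseteq\hat S$. Let $k$ be the first round that discards a signal vertex. Then $U_k\supseteq S$, so every non-signal vertex of $U_k$ has a lower score than this vertex and is discarded too. Hence $\hat S\subseteq U_{k+1}\subsetneq S$, and $|\hat S|<p$. So $\cF$ can occur only if \eqref{eq:signal} or \eqref{eq:noise} fails, which proves \eqref{eq:main}.

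Finally, \eqref{eq:orig} follows from \eqref{eq:main} and \eqref{eq:d}, because $m\ge m^{1-2\gamma}$ and $\sqrt m\ge m^\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm2}}
First let $Y$ be binary. We sharpen the estimate at a non-signal vertex by the Gaussian linearization used in \cite{HKZ}. Condition on $Q$. It is positive semidefinite by Lemma~\ref{lem}, so its eigenvalues lie in $[0,1]$. If $Z$ is an independent standard Gaussian vector, then
\begin{equation}\label{eq:mgf}
\EE\, e^{\xi^\top Q\xi}=\EE\, e^{\sqrt2\,Z^\top Q^{1/2}\xi}\le\EE\, e^{Z^\top QZ/4}
=\prod_j(1-\lambda_j/2)^{-1/2}\le e^{\sum_j\lambda_j/2}\le e^{\sqrt m/2}.
\end{equation}
Here we used Hoeffding's moment bound and the inequality $1-\lambda/2\ge e^{-\lambda}$ on $[0,1]$. The hypothesis on $d$ gives $d\,2^{d-1}\le e^{2d}\le e^{\sqrt m}$ and $\tau\ge4\sqrt m$. By Markov's inequality and the union bound, \eqref{eq:noise} fails with probability at most $e^{2\sqrt m-\tau}\le e^{-\tau/2}$. Adding the bound for \eqref{eq:signal} gives $\PP(\cF)\le(2p+3)e^{-\tau/2}$, which suffices.

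Now let $Y\in[0,1]$. If an edge depends on $Y$, the two conditional distribution functions of $Y$ given that edge differ, and by right continuity they differ on an interval. Hence $\Delta>0$. Put $\by_t=(\mathbb I\{Y_i>t\})_{i=1}^m$. Since $|Y_i-Y_j|=\int_0^1|\mathbb I\{Y_i>t\}-\mathbb I\{Y_j>t\}|\,dt$, identity \eqref{eq:T} becomes
\[
T(u,U)=\int_0^1\by_t^\top Q\,\by_t\,dt.
\]
For $u\notin S$, the row $A[u,\cdot]$ is still independent of $Y$. Jensen's inequality and \eqref{eq:mgf} give $\EE\, e^{T(u,U)}\le e^{\sqrt m/2}$, so the bound for \eqref{eq:noise} is unchanged.

For $u\in S$, take $v$ attaining the maximum in the definition of $\Delta$. Let $\sigma(t)\in\{-1,1\}$ be the sign of $\Cov(A[u,v],\mathbb I\{Y>t\})$, with $\sigma(t)=1$ where the covariance vanishes, and put $\phi(y)=\int_0^y\sigma(t)\,dt$. Then $\Cov(A[u,v],\phi(Y))\ge\Delta$, and $\phi(Y)$ lies in an interval of length one. The vector $z=(\phi(Y_i))_{i=1}^m$ equals $\int_0^1\sigma(t)\by_t\,dt$, so $T(u,U)\ge z^\top Qz$ by convexity. The proof of \eqref{eq:signal} now applies with $\phi(Y_i)$ in place of $Y_i$ and $\xi_i=\phi(Y_i)-\EE\,\phi(Y)$. As $\phi$ depends on $u$, there are $2p$ averages to control instead of $p+1$. Altogether $\PP(\cF)\le(4p+1)e^{-\tau/2}$. \qed

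\subsection{Proof of Theorem~\ref{thm3}}
We follow the standard plug-in argument \cite[Chapter~2]{DGL}, which is also the route taken in \cite{Shen}. Let $U\supseteq S$. The edges outside $A(U)$ cancel from the likelihood ratio, so $g^*$ maximizes $\pi_yf_y(A(U))$. A value $a$ of $A(U)$ at which $g(U)$ and $g^*$ disagree contributes $|\pi_1f_1(a)-\pi_0f_0(a)|$ to the excess error, and the disagreement forces this to be at most $\sum_y|\hat\pi_y\hat f_y(a)-\pi_yf_y(a)|$. The $\ell_1$ distance between two product laws is at most the sum of the distances between their factors. Summing over $a$ therefore gives
\[
L(g(U))-L(g^*)\le2|\hat\pi_1-\pi_1|+2\sum_{y}\ \sum_{u<v\text{ in }W}\hat\pi_y\,\big|\hat P_y[u,v]-P_y[u,v]\big|=:R,
\]
where $R$ does not depend on $U$. Note that
\[
\hat\pi_y\big(\hat P_y[u,v]-P_y[u,v]\big)=\frac1m\sum_i\mathbb I\{Y_i=y\}\big(A_i[u,v]-P_y[u,v]\big).
\]
Thus $R/2$ is a sum of at most $d^2$ terms, each the absolute value of an average of independent mean-zero variables confined to an interval of length one. By Hoeffding's inequality,
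\[
q:=\PP(R\ge\epsilon)\le2d^2\exp\Big(-\frac{m\epsilon^2}{2d^4}\Big).
\]
Since $q\le1$ and $2d^2\le2^{d^2}$, we get $q\le q^{1/d^2}\le2\exp(-m\epsilon^2/(2d^6))$. Outside $\cF$ we may take $U=\hat S$, which proves the bound. The convergence follows from \eqref{eq:d} and Theorem~\ref{thm1}. \qed

\end{document}
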